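\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}
\allowdisplaybreaks

\title{On Adaptivity to Trends, Seasons and Covariates in\\ Non-stationary Stochastic Optimization With Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wang} showed that smooth, strongly concave rewards can be tracked from bandit feedback at the optimal rate when the \emph{amount} of change is unknown. We study the case in which the \emph{form} of change is also unknown. Given polynomially many linear models of trends, seasons or covariates, one algorithm has regret $\tO(\sqrt{dDT})$ against every interior action path built from these models with $D$ parameters in total. Here $d$ is the dimension of the action and $T$ is the horizon. The models used, their change points and $D$ are unknown. Rewards and covariates are arbitrary oblivious sequences, no model has to be correct, and the bound holds with high probability. We also locate the limits of such adaptivity. With $M$ models, keeping $\tO(\sqrt T)$ stationary regret multiplies the regret by $\sqrt{\ln M}$, which is tight up to powers of $\ln T$. An unknown period can be adapted to, but an unknown number of frequencies cannot. Finally, the guarantee is impossible if either smoothness or strong concavity is removed.
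\end{abstract}

\section{Introduction}

In non-stationary stochastic optimization with bandit feedback, a decision maker chooses $x_t\in\mathcal X\subseteq\mathbb R^d$ in periods $t=1,\dots,T$. She sees only a reward $y_t$ with mean $f_t(x_t)$, where the concave functions $f_t$ are unknown. Her regret against a path $u=(u_1,\dots,u_T)$ after $n$ periods is
\[
R_n(u)=\sum_{t=1}^n \big[f_t(u_t)-f_t(x_t)\big].
\]
The path of maximizers $x_t^*$ gives the \emph{dynamic regret}, and the best constant path gives the \emph{stationary regret}. Let $V_T=\sum_t\|f_{t+1}-f_t\|_\infty$. For smooth, strongly concave rewards, \citet{bgz} proved that the optimal dynamic regret has order $V_T^{1/3}T^{2/3}$. \citet{wang}, building on \citet{weiluo}, attained this rate without knowing $V_T$.

\paragraph{The adaptivity problem.}
A variation budget is only one description of change. A weekly cycle has $V_T\asymp T$, so the bound above is vacuous, yet a policy that knows the period has regret $\tO(\sqrt T)$. Smooth trends and observed covariates are similar. In fixed dimension, a model with $D$ parameters allows regret $\tO(\sqrt{DT})$, but reaching this rate takes exploration that itself costs about $\sqrt{DT}$. That is far more than the total regret allowed under a simpler model. Can one policy do as well as if it had been told which description is best?

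\paragraph{Existing results.}
The bound of \citet{wang} is $\tO(d^2V_T^{1/3}T^{2/3}+d^{3/2}\sqrt T)$. That paper asks whether it can be combined with $\tO(\sqrt T)$ stationary regret on arbitrary sequences. \citet{liu} obtain the minimax rates $d^{2/3}V_T^{1/3}T^{2/3}$ and, for paths with $S$ constant pieces, $d\sqrt{ST}$, when $V_T$ or $S$ is known. For finitely many arms, \citet{qianwei} showed that negative stationary regret can pay for exploration. \citet{zhang} then obtained near-optimal expected switching regret for all $S$ at once, and left convex bandits open.

For richer paths, the question is an instance of the model selection problem of \citet{fkl20}. With finitely many arms, i.i.d.\ covariates, a correct linear model and an eigenvalue condition, \citet{fkl19} obtain $\tO(D^{1/3}T^{2/3})$ or $\tO(T^{3/4}+\sqrt{DT})$. Optimal model selection is impossible for general finite policy classes \citep{mz} and for linear bandits \citep{zhunowak}.

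\paragraph{Our contributions.}
We prove the following.
\begin{enumerate}
\item \emph{Unknown dimension and change points cost only logarithms.} With polynomially many linear models, one algorithm has $R_n(u)\le\tO(\sqrt{dDT})$ for all $n\le T$ and all interior paths that follow these models piecewise, with $D$ parameters in total (Theorem~\ref{thm:main} and Corollary~\ref{cor}). To our knowledge, optimal bandit model selection among linear policies was not known with adversarial rewards and covariates. The constant model alone answers the question of \citet{wang} for interior benchmarks, and improves $d^2$ to $d^{2/3}$.
\item \emph{The number of models has a price.} Let $d=1$, take $M$ models of dimension $D$, and require stationary regret $\tO(B)$, where $\sqrt T\le B\le\sqrt{T\ln M}$. The algorithm's regret against the models is
\[
\tO\Big(\min\Big\{T,\ \frac TB\sqrt{(D+\ln M)\ln M}\Big\}\Big).
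\]
This is optimal once $M$ exceeds a fixed power of $T$ (Theorem~\ref{thm:many}). For sums of $k\le T^{1/4}$ sinusoids, the regret is $\tO(\sqrt{kT})$ if $k$ is known, but about $k\sqrt T$ for any policy that is near-optimal under stationarity (Theorem~\ref{thm:freq}).
\item \emph{Curvature is necessary.} Without smoothness, or without strong concavity, a guarantee of the first kind degrades from $\sqrt{DT}$ to $D\sqrt T$ (Theorem~\ref{thm:curv}). In contrast, adaptivity to $V_T$ needs neither assumption \citep[Section 4]{wang}.
\end{enumerate}

The upper bound rests on the following calculation, given here for $d=1$. Spending $B$ on exploration yields gradient estimates of variance $\nu=T/B$. Suppose a $D$-dimensional model beats the current policy by $A$. A least squares forecast of the gradients would recover $A$ but lose $\nu D$ to noise, which may be much larger. However, the forecast is \emph{linear} in the data. Shrinking it by a factor $\alpha$ therefore earns $\alpha A$ and loses only $\alpha^2\nu D$. The best $\alpha$ gives a profit of order
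\[
\frac{A^2}{\nu D}=B\cdot\frac{A^2}{DT}.
\]
Whatever $B$ is, this exceeds the cost of exploration once $A\gg\sqrt{DT}$. A model that cannot yet be learned can thus pay for doubling the exploration.

\subsection{Assumptions and notations}

The environment is oblivious. The functions $f_t$, the features below and the law of $y_t$ given $x_t$ are fixed in advance, and $y_t$ depends on the past only through $x_t$. Let $\mathcal X^o(r)$ be the set of centers of radius-$r$ balls contained in $\mathcal X$. Fix $c_0\in(0,1)$ with $\mathcal Z:=\mathcal X^o(c_0)$ nonempty. Up to normalization, our assumptions are those of \citet{wang}.
\begin{enumerate}
\item \emph{(Boundedness.)} $\mathcal X$ is convex and compact, $\|x\|\le B_X$ on $\mathcal X$, and $|y_t|\le1$.
\item \emph{(Smoothness.)} $f_t$ is $C^2$, with $\|\nabla f_t\|\le L$ and $\|\nabla^2f_t\|_{\rm op}\le L$.
\item \emph{(Strong concavity.)} $-\nabla^2f_t\succeq\sigma I$, where $\sigma>0$.
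\item \emph{(Interior maximizers; used only for dynamic regret.)} $x_t^*\in\mathcal X^o(2c_0)$.
\end{enumerate}

We are given a finite set $\mathcal M$ of models and a prior $\pi$ on it. Put $\lambda_m=\ln(1/\pi_m)$. Model $m$ has feature matrices $\Phi_t^m\in\mathbb R^{d\times D_m}$, revealed at the start of period $t$. For an interval $J$, let $\gamma_m(J)=\ln\det\big(I+\sum_{t\in J}(\Phi_t^m)^\top\Phi_t^m\big)$.

\begin{definition}
A \emph{benchmark} is a path $u\in\mathcal Z^T$, together with a partition of $[T]$ into intervals $I_1,\dots,I_S$ on which $u_t=\Phi_t^{m_i}\theta_i$. Its complexities are
\[
\Gamma=\sum_{i=1}^S\big(1+\gamma_{m_i}(I_i)+\lambda_{m_i}\big),\qquad \Lambda=1+\max_i\lambda_{m_i},\qquad W=\sum_{i=1}^S\|\theta_i\|^2 .
\]
\end{definition}

Norms are Euclidean unless marked. Constants $C,c>0$ depend only on $L,\sigma,c_0,B_X$ and may change between lines. The notation $\tO$ hides such constants and powers of $\ln T$, but never $d$ or $\ln|\mathcal M|$. Let $T\ge2$ and $\iota=10\ln T$. Let $\mathcal J$ be the set of dyadic intervals $\{j2^h+1,\dots,(j+1)2^h\}\subseteq[T]$. Then $|\mathcal J|\le2T$, each period lies in at most $\iota$ members, and each interval is a disjoint union of at most $\iota$ members.

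\subsection{Other related works}

The outer structure of our algorithm is that of \citet{zhang}. It has a main learner, dyadic threads with rates inversely proportional to uniform variables, priors that favor the main learner, separate periods for the two roles, and doubling triggered by credit. There, each thread competes with fixed arms. Our main new step, Lemma~\ref{lem:key}, lets a thread profit from a model that it has too little data to learn.

It is classical that a $D$-dimensional signal can be detected at energy $\sqrt D$, and one from $M$ subspaces at energy $\sqrt{D\ln M}+\ln M$ \citep{baraud,bhl}. \citet{fkl19} brought the first fact to bandits. With adversarial rewards we need profit as well as detection, because the signal may vanish once it is detected. Our lower bounds follow the strategy of \citet{mz}: small regret in a simple environment limits what a policy can detect. For finitely many arms, seasonality is studied by \citet{cww}, and smooth trends by \citet{jia} and \citet{suk}.

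\section{Gradient estimates, aggregation and online least squares}

This section collects standard tools in the form that we need.

\paragraph{Concentration.}
Call $\xi$ \emph{$\nu$-sub-Gaussian} if $\E e^{\ip\xi w}\le e^{\nu\|w\|^2/2}$ for all $w$. Each statement below fails with probability at most $2e^{-\iota}=2T^{-10}$.
\begin{itemize}
\item[(C1)] A nonnegative supermartingale never exceeds $e^\iota$ times its initial value. Hence, if the $\xi_t$ are conditionally $\nu$-sub-Gaussian, the $w_t$ are predictable and $a>0$, then
\[
\Big|\sum_{t\le n}\ip{\xi_t}{w_t}\Big|\le a\sum_{t\le n}\|w_t\|^2+\frac{\nu\iota}{2a}\quad\text{for all }n.
\]
Also, a martingale with $O(1)$ increments moves by at most $C\sqrt{T\iota}$ up to time $T$.
\item[(C2)] If $\xi$ is $\nu$-sub-Gaussian and $K$ is a fixed matrix, then $\|K\xi\|^2\le5\nu\iota\|K\|_F^2$ \citep{hkz}.
\item[(C3)] If $X$ is a sum of independent variables in $[0,R]$, then $X\le2\E X+R\iota$ and $\E X\le2X+2R\iota$.
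\end{itemize}

\paragraph{Gradient estimates.}
For $\nu\ge\nu_0:=36d/c_0^2$, put $\delta=\delta(\nu):=6\sqrt{d/\nu}\le c_0$. Let $b\in\mathcal Z$, and let $\zeta$ be uniform on the unit sphere. With probability $1/3$, query $b+\delta\zeta$ and set
\begin{equation}\label{eq:est}
\hat g=3(d/\delta)\,y_t\,\zeta .
\end{equation}
Otherwise set $\hat g=0$. Then $g=\E\hat g$ is the average of $\nabla f_t$ over the ball of radius $\delta$ around $b$ \citep{fkm}. So $\|g\|\le L$ and $\|g-\nabla f_t(b)\|\le L\delta$. For $b+w\in\mathcal X$, Assumptions 2 and 3 give
\begin{equation}\label{eq:sand}
\ip gw-L\|w\|^2-L\delta^2\le f_t(b+w)-f_t(b)\le\ip gw-\tfrac\sigma4\|w\|^2+L^2\delta^2/\sigma .
\end{equation}
The vector $\hat g-\E\hat g$ is $\nu$-sub-Gaussian, whatever the query probability. Indeed, let $X=\ip{\hat g}w$ and let $X'$ be an independent copy. Since $\zeta$ is $(1/d)$-sub-Gaussian,
\[
\E e^{X-\E X}\le\E\cosh(X-X')\le\E\cosh(2X)\le\E\cosh\big(6d\ip\zeta w/\delta\big)\le e^{\nu\|w\|^2/2}.
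\]

\paragraph{Aggregation.}
We use exponential weights on quadratic surrogates, as in \citet{metagrad}.

\begin{lemma}\label{lem:agg}
Let $\hat g-g$ be $\nu$-sub-Gaussian, with $\nu\ge1$ and $\|g\|\le L$. Let $q$ be a probability vector, $\|w_e\|\le R$ and $\bar w=\sum_eq_ew_e$. If $0<\epsilon\le\min\{\kappa,\kappa/(L+\kappa R)^2\}$, then
\[
\E\sum_eq_e\exp\Big(\frac\epsilon\nu\big(\ip{\hat g}{w_e}-\kappa\|w_e\|^2\big)\Big)\le\exp\Big(\frac\epsilon\nu\big(\ip g{\bar w}-\tfrac\kappa2\|\bar w\|^2\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $\psi(w)=\ip gw-\frac\kappa2\|w\|^2$. Since $\epsilon\le\kappa$, the left side is at most $\sum_eq_e\exp(\epsilon\psi(w_e)/\nu)$. On the ball of radius $R$ we have $\frac\epsilon\nu\|\nabla\psi\|^2\le\kappa$, so $\exp(\epsilon\psi/\nu)$ is concave there. Apply Jensen's inequality.
\end{proof}

From now on, $\epsilon$ is a constant that is admissible for both $(\kappa,R)=(\sigma/8,2B_X)$ and $(\kappa,R)=(2L,1)$.

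\paragraph{Online least squares.}
Given features $\Phi_1,\dots,\Phi_n$, let
\[
G_t=I+\sum_{s\le t}\Phi_s^\top\Phi_s,\qquad H_t=\Phi_tG_t^{-1}\Phi_t^\top,\qquad\gamma=\ln\det G_n.
\]
Let $K$ be the block matrix with $K_{ts}=\Phi_tG_t^{-1}\Phi_s^\top$ for $s<t$, and zero blocks elsewhere. Let $P=K+\operatorname{diag}(H_t)$. For stacked targets $z=(z_t)$, the vector $(Kz)_t$ is the forecast of \citet{vovk} and \citet{aw}. We also use a projected recursion \citep{hak,luo}, started at $\vartheta_1'=0$:
\begin{equation}\label{eq:rls}
\vartheta_t=\mathop{\arg\min}_{\vartheta:\ \Phi_t\vartheta\in\mathcal Z}\|\vartheta-\vartheta_t'\|_{G_{t-1}},\qquad v_t=\Phi_t\vartheta_t,\qquad \vartheta'_{t+1}=\vartheta_t+G_t^{-1}\Phi_t^\top(z_t-v_t).
\end{equation}
Here $\|x\|_G^2=x^\top Gx$. If the constraint set is ever empty, $v_t$ is a fixed point of $\mathcal Z$ from then on.

\begin{lemma}\label{lem:ls}
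Let $u_t=\Phi_t\theta$, and let $z$ be arbitrary.
\begin{enumerate}
\item[(a)] $0\preceq H_t\preceq I$ and $\|K\|_F^2\le\sum_t\tr H_t\le\gamma$.
\item[(b)] $2\ip z{Pz}\ge\max\big\{\|Pz\|^2,\ \|P^\top z\|^2,\ 2\ip zu-\|u\|^2-\|\theta\|^2\big\}$.
\item[(c)] If every $u_t\in\mathcal Z$, then $\|z-v\|^2-\|z-u\|^2\le\|\theta\|^2+\sum_t\|z_t-v_t\|_{H_t}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from $\Phi_t^\top\Phi_t\preceq G_t$. For the second, sum over $t$ the inequalities
\[
\sum_{s<t}\|K_{ts}\|_F^2=\tr\big(\Phi_tG_t^{-1}(G_{t-1}-I)G_t^{-1}\Phi_t^\top\big)\le\tr H_t=\tr(I-G_t^{-1}G_{t-1})\le\ln\frac{\det G_t}{\det G_{t-1}} .
\]
(b) Let $F_t(\vartheta)=\|\vartheta\|^2+\sum_{s\le t}\|z_s-\Phi_s\vartheta\|^2$. Its minimizer has fitted value $(Pz)_t$ at time $t$, so $\min F_t\ge\min F_{t-1}+\|z_t-(Pz)_t\|^2$. Hence $\|z-Pz\|^2\le\|z-u\|^2+\|\theta\|^2$, which gives the third bound. Taking $\theta=0$ shows that $I-P$ is a contraction, and so is $I-P^\top$. Expanding the squares gives the first two bounds.

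(c) Direct expansion gives
\[
\|\vartheta'_{t+1}-\theta\|_{G_t}^2=\|\vartheta_t-\theta\|^2_{G_{t-1}}+\|z_t-u_t\|^2-\|z_t-v_t\|^2+\|z_t-v_t\|_{H_t}^2.
\]
The projection ensures $\|\vartheta_t-\theta\|_{G_{t-1}}\le\|\vartheta_t'-\theta\|_{G_{t-1}}$. Sum over $t$.
\end{proof}

\section{Main results}

We first describe the algorithm, then analyze one epoch, and finally sum over epochs.

\subsection{An algorithm that pays for its own exploration}

Algorithm~\ref{alg} runs in epochs. An epoch has a budget $B\ge\sqrt{dT}$ and a noise level $\nu=dT/B\le B$. It starts from scratch and numbers its periods $1,2,\dots$. Each period is independently a \emph{main}, \emph{probe} or \emph{exploit} period, with probability $1/3$ each. Main periods produce estimates $\hat g_t$ and probe periods produce estimates $\tilde g_t$, both by \eqref{eq:est}. Each estimate is zero in the other periods.

\paragraph{The main learner.}
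For each $J\in\mathcal J$ and $m\in\mathcal M$, an expert $e=(J,m)$ runs \eqref{eq:rls} on $J$, with features $\Phi_t^m$ and targets $z_t=b_t+4\hat g_t/\sigma$. It proposes $v_{e,t}\in\mathcal Z$. The main action $b_t$ is the weighted average of the proposals of all experts with $J\ni t$. The weights are
\begin{equation}\label{eq:mainw}
\pi_m\exp\Big(\frac\epsilon\nu\sum_{s\in J,\,s<t}r_s(v_{e,s}-b_s)\Big),\qquad\text{where } r_s(w)=\ip{\hat g_s}w-\tfrac\sigma8\|w\|^2 .
\end{equation}

\paragraph{The threads.}
Each $J\in\mathcal J$ also has a thread, which tries to improve on $b_t$. Draw $U_J$ independently and uniformly from $(0,1)$. The thread's noise level and the probe radius are
\begin{equation}\label{eq:radii}
\nu_J=\max\{\nu U_J,\underline\nu_J\},\qquad \underline\nu_J=\max\{\nu\sqrt{|J|/T},\nu_0\},\qquad \delta_t=\max_{J\ni t}\delta(\nu_J).
\end{equation}
The thread has one expert $e=(m,\alpha)$ for each model $m$ and each $\alpha\in\{2^{-j}:0\le j\le\log_2T\}$. Let $K$ be the forecasting matrix on $J$ for the augmented features $[\Phi_t^m,\ b_t]\in\mathbb R^{d\times(D_m+1)}$. The expert proposes the correction $w_{e,t}=\alpha(K\tilde g)_t$ if this has norm at most $c_0$, and $w_{e,t}=0$ otherwise. Its score and weight are
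\[
Z_{e,n}=\sum_{t\in J,\,t\le n}\big(\ip{\tilde g_t}{w_{e,t}}-2L\|w_{e,t}\|^2\big),\qquad \omega_{e,n}=\frac{\pi_m}{\iota T}\exp\Big(\frac{\epsilon Z_{e,n}}{\nu_J}\Big).
\]
The thread's correction and credit are
\begin{equation}\label{eq:thread}
w_{J,t}=\frac{\sum_e\omega_{e,t-1}w_{e,t}}{1+\sum_e\omega_{e,t-1}},\qquad \Psi_{J,n}=\frac{\nu_J}\epsilon\ln\Big(1+\sum_e\omega_{e,n}\Big)\ge0 .
\end{equation}
Put $\bar w_t=\iota^{-1}\sum_{J\ni t}w_{J,t}$ and $\Psi_n=\sum_{J\in\mathcal J}\Psi_{J,n}$. Note that $\Psi_0\le2\nu/\epsilon$.

\begin{algorithm}[ht]
\caption{Bandit optimization with an unknown model of change}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, models $\mathcal M$ with prior $\pi$, budget $B_0\ge\sqrt{dT}$, constant $C_\star$.
\For{$B=B_0,2B_0,4B_0,\dots$, until the horizon ends}
\State Set $\nu=dT/B$. If $\nu<\nu_0$, play any fixed action for the rest of the horizon.
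\State Reset all experts and draw the noise levels \eqref{eq:radii}.
\For{$t=1,2,\dots$}
\State Observe the features. Compute $b_t$ and $\bar w_t$ from \eqref{eq:mainw} and \eqref{eq:thread}.
\State Draw the type of the period and a uniform unit vector $\zeta_t$.
\State Play $b_t+\delta(\nu)\zeta_t$ (main), $b_t+\delta_t\zeta_t$ (probe) or $b_t+\bar w_t$ (exploit).
\State Form $\hat g_t$ and $\tilde g_t$, and update the experts. If $\Psi_t\ge C_\star\iota^3B$, end the epoch.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Every action is feasible, because it lies within $c_0$ of $b_t\in\mathcal Z$. A period takes $\tO(|\mathcal M|)$ least squares updates and projections.

\subsection{Analysis within an epoch}

Fix a benchmark $u$ and an epoch with $\nu\ge\nu_0$, and condition on the earlier epochs. Restricting $u$ to the remaining periods does not increase $\Gamma$, $\Lambda$ or $W$. The stopping rule has no effect before it fires, so we analyze the epoch as if it ran to the end of the horizon. In particular, no constant in this subsection depends on $C_\star$.

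Call $J\in\mathcal J$ \emph{pure} if it lies within one interval of the benchmark, and write $m,\theta$ for the model and coefficient used there. For each $n$, fix a partition $\mathcal J_n$ of $[n]$ into pure intervals, with at most $\iota$ of them in each interval of the benchmark. Each lemma below uses (C1)--(C3) at most $O(\iota T)$ times. It therefore holds for all $n$ simultaneously with probability $1-O(T^{-8})$.

The first lemma is useful when the budget is large enough to learn $u$.

\begin{lemma}\label{lem:main}
$\sum_{t\le n}[f_t(u_t)-f_t(b_t)]\le C\iota^2(B+W+\nu\Gamma)$.
\end{lemma}
\begin{proof}
We have $T\delta(\nu)^2=36B$. By \eqref{eq:sand} and (C1) with $a=\sigma/8$, the left side is at most $\sum_{t\le n}r_t(u_t-b_t)+C(B+\nu\iota)$.

Consider the total weight \eqref{eq:mainw} of all experts, active or not. The weighted mean of $v_{e,t}-b_t$ over the active experts is zero. By Lemma~\ref{lem:agg}, the total weight is a supermartingale, and it starts at no more than $2T$. By (C1), every expert $e=(J,m)$ satisfies
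\[
\sum_{t\in J}r_t(v_{e,t}-b_t)\le C\nu(\lambda_m+\iota).
\]
Now let $J$ be pure. Since $r_t(x-b_t)=\frac\sigma8(\|z_t-b_t\|^2-\|z_t-x\|^2)$, Lemma~\ref{lem:ls}(c) gives
\[
\sum_{t\in J}\big[r_t(u_t-b_t)-r_t(v_{e,t}-b_t)\big]\le\frac\sigma8\Big(\|\theta\|^2+\sum_{t\in J}\|z_t-v_{e,t}\|_{H_t}^2\Big).
\]
The vector $z_t-v_{e,t}$ is the sum of a vector of norm at most $C$ and a conditionally $C\nu$-sub-Gaussian vector. By (C2), $\|z_t-v_{e,t}\|_{H_t}^2\le C\nu\iota\tr H_t$. Lemma~\ref{lem:ls}(a) now yields
\[
\sum_{t\in J}r_t(u_t-b_t)\le C\|\theta\|^2+C\nu\iota\big(1+\gamma_m(J)+\lambda_m\big).
\]
Sum over $J\in\mathcal J_n$.
\end{proof}

The second lemma shows that credit is backed by reward that was actually collected.

\begin{lemma}\label{lem:credit}
$\sum_t\delta_t^2\le C\iota^2B$, and $\ \sum_{t\le n}[f_t(x_t)-f_t(b_t)]\ge\Psi_n/(3\iota)-C\iota^2B$.
\end{lemma}
\begin{proof}
By \eqref{eq:radii}, $\sum_t\delta_t^2\le\sum_J36d|J|/\nu_J$. The terms are independent, and each is at most $36B$ because $\nu_J\ge\nu\sqrt{|J|/T}$. Also $\E[\nu/\nu_J]\le\E\min\{1/U_J,\sqrt T\}\le\iota$ and $\sum_J|J|\le\iota T$. So the sum has mean at most $36\iota^2B$, and (C3) gives the first claim.

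Now condition on all the $U_J$. Let $\E_t$ denote expectation given the periods before $t$, and let $g_t=\E_t\tilde g_t$. For $J\ni t$ put
\[
\Delta_{J,t}=\Psi_{J,t}-\Psi_{J,t-1}-\ip{g_t}{w_{J,t}}+L\|w_{J,t}\|^2 .
\]
View the term $1$ in \eqref{eq:thread} as the weight of an expert that proposes $0$. Since $\tilde g_t-g_t$ is $\nu_J$-sub-Gaussian, Lemma~\ref{lem:agg} gives $\E_t\exp(\epsilon\Delta_{J,t}/\nu_J)\le1$. The numbers $\nu_J/(\iota\nu)$ with $J\ni t$ sum to at most one, so convexity gives $\E_t\exp\big(\frac\epsilon{\iota\nu}\sum_{J\ni t}\Delta_{J,t}\big)\le1$. By (C1), convexity of $\|\cdot\|^2$ and \eqref{eq:sand},
\[
\frac{\Psi_n}\iota\le\sum_{t\le n}\big(\ip{g_t}{\bar w_t}-L\|\bar w_t\|^2\big)+C\nu\iota\le\sum_{t\le n}\big[f_t(b_t+\bar w_t)-f_t(b_t)\big]+C\iota^2B .
\]
Finally, $\E\zeta_t=0$, $\delta(\nu)\le\delta_t$ and smoothness imply
\[
\E_tf_t(x_t)-f_t(b_t)\ge\tfrac13\big[f_t(b_t+\bar w_t)-f_t(b_t)\big]-L\delta_t^2 .
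\]
By (C1), replacing each $\E_tf_t(x_t)$ with $f_t(x_t)$ changes the sum by at most $C\sqrt{T\iota}\le C\iota B$.
\end{proof}

The third lemma is the key step. It shows that the main learner cannot fall far behind $u$ unless credit accumulates. Its bound does not contain the learning cost $\nu\Gamma$.

\begin{lemma}\label{lem:key}
With $Y=B+\Psi_n$,
\[
\sum_{t\le n}[f_t(u_t)-f_t(b_t)]\le\tO\big(W+d\Gamma+Y+\sqrt{\nu\Gamma Y}+\nu\sqrt{\Gamma\Lambda}\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: freezing the main learner.}
Generate each period's type by two independent coins. The first decides whether the period is main, and the second chooses between probe and exploit. Use separate independent directions and reward-noise seeds for main and non-main periods. Let $\mathcal G$ be generated by all first coins and all main directions and seeds. The whole path $(b_t)$ is $\mathcal G$-measurable, and $U=(U_J)$ is independent of $\mathcal G$.

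Let $\chi_t=0$ in main periods and $\chi_t=3/2$ otherwise. Conditionally on $(\mathcal G,U)$, write $\tilde g_t=\mu_t+\xi_t$, where $\mu_t$ is the conditional mean. Then $\mu$ is deterministic, with
\[
\|\mu_t\|\le\tfrac32L,\qquad\|\mu_t-\chi_t\nabla f_t(b_t)\|\le\tfrac32L\delta_t .
\]
Probe actions do not depend on earlier probe outcomes. So the $\xi_t$ are conditionally independent, and $\xi_t$ is $\nu_J$-sub-Gaussian for every $J\ni t$.

For pure $J$, define the $\mathcal G$-measurable quantity
\[
a_J=\sum_{t\in J}\Big(\chi_t\ip{\nabla f_t(b_t)}{u_t-b_t}-\frac\sigma2\|u_t-b_t\|^2\Big).
\]
Given the past, $\chi_t$ has mean one. Strong concavity and (C1) therefore give
\begin{equation}\label{eq:mask}
\sum_{t\le n}[f_t(u_t)-f_t(b_t)]\le\sum_{J\in\mathcal J_n}a_J+C\sqrt{T\iota}.
\end{equation}

\emph{Step 2: the profit of a shrunken forecast.}
Fix a pure $J$ and condition on $(\mathcal G,U)$. All vectors are stacked over $t\in J$. Let $K,P,\tilde\gamma$ be the objects of Lemma~\ref{lem:ls} for the augmented features. They are deterministic under this conditioning. Fischer's determinant inequality gives $\tilde\gamma\le\gamma_m(J)+\ln(1+TB_X^2)$.

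Put $Q=\ip\mu{P\mu}\ge0$. The path $u-b$ has coefficient $(\theta,-1)$ in the augmented model. Young's inequality, followed by Lemma~\ref{lem:ls}(b) with the coefficient $\frac\sigma2(\theta,-1)$, gives
\begin{equation}\label{eq:aQ}
a_J\le\ip\mu{u-b}-\frac\sigma4\|u-b\|^2+C\sum_{t\in J}\delta_t^2\le\frac2\sigma Q+\frac\sigma4(\|\theta\|^2+1)+C\sum_{t\in J}\delta_t^2 .
\end{equation}
Since $K=P-\operatorname{diag}(H_t)$ and $\|\mu_t\|\le\frac32L$, Lemma~\ref{lem:ls}(a,b) also gives
\[
\ip\mu{K\mu}\ge Q-C\tilde\gamma,\qquad \max\{\|K\mu\|^2,\|K^\top\mu\|^2\}\le4Q+C\tilde\gamma .
\]
The vector $K^\top\mu$ is deterministic. This is where we need both the linearity of the forecast and the obliviousness of the environment. By (C1) and (C2),
\[
\ip{K^\top\mu}\xi\ge-\tfrac1{16}\|K^\top\mu\|^2-8\nu_J\iota,\qquad\|K\xi\|^2\le5\nu_J\iota\tilde\gamma.
\]
Therefore
\begin{equation}\label{eq:two}
\ip\mu{K\tilde g}\ge\tfrac34Q-C\tilde\gamma-C\nu_J\iota,\qquad\|K\tilde g\|^2\le8Q+C\nu_J\iota\tilde\gamma .
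\end{equation}

Let $w_t$ be the proposals of expert $(m,\alpha)$ of this thread, and let $Z$ be its final score. By (C1),
\[
Z\ge\sum_{t\in J}\big(\ip{\mu_t}{w_t}-3L\|w_t\|^2\big)-C\nu_J\iota.
\]
Put $\kappa_1=3L/c_0\ge 3L$. If $\|w\|>c_0$, then $\ip{\mu_t}w-\kappa_1\|w\|^2\le0$. Hence we may undo the truncation of the proposals:
\[
Z\ge\alpha\ip\mu{K\tilde g}-\kappa_1\alpha^2\|K\tilde g\|^2-C\nu_J\iota .
\]
For grid values $\alpha\le\alpha_0:=\min\{1,1/(32\kappa_1)\}$, inequality \eqref{eq:two} yields
\begin{equation}\label{eq:score}
Z\ge\tfrac\alpha2Q-C\alpha\tilde\gamma-C\alpha^2\nu_J\iota\tilde\gamma-C\nu_J\iota .
\end{equation}
By \eqref{eq:thread}, the final credit $\Psi_J$ of the thread is at least $Z-C\nu_J(\lambda_m+\iota)$. Define
\begin{gather*}
\Lambda_J=\iota(1+\lambda_m),\qquad \Gamma_J=\iota^2(1+\gamma_m(J)+\lambda_m)\ge\Lambda_J,\\
A_J=\big(a_J-C_1(\|\theta\|^2+\Gamma_J)\big)_+,\qquad Y_J=\Psi_J+\sum_{t\in J}\delta_t^2 .
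\end{gather*}
For suitable constants $C_1$ and $C_2$, inequalities \eqref{eq:aQ} and \eqref{eq:score} give
\begin{equation}\label{eq:star}
\alpha A_J\le C_2\big(Y_J+\alpha^2\nu_J\Gamma_J+\nu_J\Lambda_J\big).
\end{equation}
After enlarging $C_2$, this holds for every $\alpha\in(0,1]$. Indeed, if $\alpha_0\alpha\ge2/T$, use a grid value in $[\alpha_0\alpha/2,\alpha_0\alpha]$. Otherwise $\alpha A_J\le C$, because $A_J\le CT$.

\emph{Step 3: summing over intervals.}
Put $\tau_J=A_J/(4C_2\sqrt{\Gamma_J\Lambda_J})$, which is $\mathcal G$-measurable. Taking $\alpha=\sqrt{\Lambda_J/\Gamma_J}$ in \eqref{eq:star} shows that
\begin{equation}\label{eq:hit}
\nu_J\le\tau_J\quad\Longrightarrow\quad Y_J\ge\tau_J\Lambda_J .
\end{equation}
Over $J\in\mathcal J_n$ we have $\sum\Gamma_J\le\iota^3\Gamma$, $\max\Lambda_J\le\iota\Lambda$ and $\sum\|\theta\|^2\le\iota W$. By Lemma~\ref{lem:credit}, also $\sum Y_J\le C\iota^2Y$. Split $\mathcal J_n$ into three groups.

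(i) \emph{Intervals with $\tau_J<\underline\nu_J$.} Here $A_J\le C(\nu\sqrt{|J|/T}+d)\sqrt{\Gamma_J\Lambda_J}$. Since $\sum|J|\le T$, Cauchy--Schwarz gives $\sum A_J\le\tO(\nu\sqrt{\Gamma\Lambda}+d\Gamma)$.

(ii) \emph{Intervals with $\tau_J\ge\nu$.} Since $\nu_J\le\nu$, \eqref{eq:hit} gives $\nu_J\Lambda_J\le Y_J$. Taking $\alpha=\min\{1,\sqrt{Y_J/(\nu\Gamma_J)}\}$ in \eqref{eq:star} gives $A_J\le C(Y_J+\sqrt{\nu\Gamma_JY_J})$. So $\sum A_J\le\tO(Y+\sqrt{\nu\Gamma Y})$.

(iii) \emph{Intervals with $\underline\nu_J\le\tau_J<\nu$.} Let $X_J=\tau_J\Lambda_J\mathbf 1\{\nu U_J\le\tau_J\}$, so that $X_J\le Y_J$ by \eqref{eq:hit}. Given $\mathcal G$, these variables are independent, lie in $[0,\nu\iota\Lambda]$, and have means $\tau_J^2\Lambda_J/\nu=A_J^2/(16C_2^2\nu\Gamma_J)$. By Cauchy--Schwarz and (C3),
\[
\Big(\sum A_J\Big)^2\le\Big(\sum\Gamma_J\Big)\Big(\sum\frac{A_J^2}{\Gamma_J}\Big)\le\tO\big(\nu\Gamma(Y+\nu\Lambda)\big).
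\]

Add the three bounds, and use $a_J\le A_J+C_1(\|\theta\|^2+\Gamma_J)$ in \eqref{eq:mask}.
\end{proof}

\subsection{Regret upper bounds}

\begin{theorem}\label{thm:main}
Suppose Assumptions 1--3 hold. Run Algorithm~\ref{alg} with any $B_0\ge\sqrt{dT}$ and a sufficiently large constant $C_\star$. With probability $1-O(T^{-2})$, simultaneously for all benchmarks $u$ and all $n\le T$,
\[
R_n(u)\le\tO\Big(B_0+W+\sqrt{dT\Gamma}+\frac{dT}{B_0}\sqrt{\Gamma\Lambda}\Big).
\]
\end{theorem}
\begin{proof}
First fix $u$. We may assume $d\Gamma\le T$, since $R_n(u)\le2T$. There are at most $\iota$ epochs, so Lemmas~\ref{lem:main}--\ref{lem:key} hold in all epochs with $\nu\ge\nu_0$, with probability $1-O(T^{-7})$. An epoch with $\nu<\nu_0$ is the last one, and its regret is at most $2T\le CB$. Call an epoch \emph{small} if its budget is below $\bar B:=W+\sqrt{dT\Gamma}$, and \emph{large} otherwise.

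Consider a prefix of a small epoch. Its last period contributes at most $2$. After each earlier period the credit was below $C_\star\iota^3B$, so Lemma~\ref{lem:key} applies with $Y=\tO(B)$. We have $\nu B=dT$, $\nu\le dT/B_0$ and $d\Gamma\le\sqrt{dT\Gamma}$. Together with Lemma~\ref{lem:credit}, this bounds the regret of the prefix by $\tO(\bar B+dT\sqrt{\Gamma\Lambda}/B_0)$.

In a large epoch, $W\le B$ and $\nu\Gamma=dT\Gamma/B\le B$. By Lemmas~\ref{lem:main} and~\ref{lem:credit}, the regret of a prefix that ends with credit $\Psi$ is at most
\[
C_3\iota^2B-\Psi/(3\iota).
\]
Here $C_3$ does not depend on $C_\star$, and we take it large enough to cover an epoch with $\nu<\nu_0$, where we set $\Psi=0$. Let $C_\star\ge9C_3$. A completed large epoch then has regret at most $-2C_3\iota^2B$. This cancels the bound $C_3\iota^2(2B)$ for any prefix of the next epoch. So the large epochs up to time $n$ contribute at most zero, unless there is only one of them. In that case its budget is at most $\max\{B_0,2\bar B\}$. This proves the bound for a fixed $u$.

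Finally, for each $n\le T$ and each integer $k\le2T$, consider the benchmarks whose bound is at most $k$. If there are any, choose one whose reward on $[n]$ is within $1$ of their supremum. These choices are deterministic. A union bound over at most $2T^2$ benchmarks completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $|\mathcal M|\le T^{O(1)}$ and $\|\Phi_t^m\|_{\rm op}\le T^2$. One algorithm satisfies, with probability $1-O(T^{-2})$,
\[
R_n(u)\le\tO\Big(\sqrt{dT\textstyle\sum_iD_{m_i}}\Big)
\]
for all $n\le T$ and all benchmarks with $\max_i\|\theta_i\|\le T^2$. In particular, one choice of $\mathcal M$ gives all of the following at once.
\begin{enumerate}
\item[(a)] Regret $\tO(d\sqrt{ST})$ against paths in $\mathcal Z$ with $S$ constant pieces, for every $S$.
\item[(b)] Regret $\tO(d\sqrt{T\sum_iq_i})$ against paths in $\mathcal Z$ made of periodic pieces with any periods $q_1,\dots,q_S$.
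\item[(c)] Under Assumption 4, dynamic regret $\tO(d^{2/3}V_T^{1/3}T^{2/3}+d\sqrt T)$.
\item[(d)] Under Assumption 4, dynamic regret $\tO\big(d^{\frac{4\beta}{4\beta+1}}T^{\frac{2\beta+1}{4\beta+1}}+d\sqrt{qT}\big)$ if $x_t^*$ is the sum of a $q$-periodic sequence and $\varphi(t/T)$, where $\varphi$ has $\beta$-H\"older norm at most $1$. The constant may depend on $\beta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use $B_0=\sqrt{dT}$ and the uniform prior, and multiply all features by $T^2$. Then $W\le S$, $\gamma_m(J)\le D_m\ln(1+T^9)$ and $\Lambda=\tO(1)$, which gives the first claim.

For the rest, assume $d\le T$, as otherwise the bounds are trivial. For each $(k,q)\in[T]^2$, include the model of sums of a $q$-periodic sequence and a piecewise polynomial of degree at most $\ln T$ on $k$ equal blocks. It has $\tO(d(k+q))$ parameters. This gives (a) and (b).

For (c), cut $[T]$ into $S$ equal blocks and use the first maximizer of each block. This loses $O(V_TT/S)$ against $(x_t^*)$. Apply (a) with $S\asymp1+(V_T\sqrt T/d)^{2/3}$.

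For (d), Taylor polynomials on $k$ blocks give $\|u_t-x_t^*\|=O(k^{-\beta})$, so $u_t\in\mathcal Z$ once $k$ exceeds a constant. Since $\nabla f_t(x_t^*)=0$, the loss is $O(Tk^{-2\beta})$. Take $k\asymp1+(T/d^2)^{1/(4\beta+1)}$.
\end{proof}

The rates in (a) and (c) are those that \citet{liu} show to be minimax when $S$ or $V_T$ is known. Part (a) with $S=1$, together with (c), is the combination that \citet{wang} asked for, with the stationary benchmark taken in $\mathcal Z$.

\section{Trade-off between stationary and dynamic regret}

We now show that the last term of Theorem~\ref{thm:main} and both curvature assumptions are necessary. In this section $T$ is sufficiently large, constants are absolute, $\mathcal X=[-1,1]$ and $c_0=1/4$. The rewards $y_t\in\{\pm1\}$ have means
\begin{equation}\label{eq:inst}
f_t(x)=\tfrac14\big(s_tx-h(x)\big),\qquad |s_t|\le\tfrac12,\quad0=h(0)\le h(x)\le1 .
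\end{equation}
We call $s$ the \emph{signal}. Except in Theorem~\ref{thm:curv}, $h(x)=x^2/2$. Then Assumptions 1--4 hold, $x_t^*=s_t$, and the dynamic regret is $\frac18\sum_t(x_t-s_t)^2$. The \emph{null instance} is the stationary one, $s\equiv0$.

\begin{theorem}\label{thm:freq}
Let $1\le k\le\sqrt B$ and $B\le T$. Suppose a policy has expected regret at most $B$ on the null instance. Then its expected dynamic regret is at least $ckT/B$ on some instance in which $x_t^*$ is a sum of $k$ cosines with frequencies in $\frac{2\pi}T\mathbb Z$.
\end{theorem}

\begin{theorem}\label{thm:many}
Let $1\le D,B\le T$ and $M\ge T^{40}$. Consider $M$ models with features in $\{\pm1\}^D$. Suppose a policy has expected regret at most $B$ on the null instance, for all feature sequences. Then its expected dynamic regret is at least
\[
\frac c{\ln T}\min\Big\{T,\ \frac TB\sqrt{(D+\ln M)\ln M}\Big\}
\]
on some instance in which $x_t^*$ is a fixed linear function of the features of one model.
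\end{theorem}

\begin{theorem}\label{thm:curv}
Let $C\ln^2T\le D\le T^{1/4}$ and $\sqrt T\le B\le T$. Consider bounded, $1$-Lipschitz rewards that are either (i) $\frac14$-strongly concave but possibly nonsmooth, or (ii) concave and satisfy Assumption 2 with $L=1$. In each case, every policy has an instance with one $D$-dimensional model, and a one-piece benchmark $u$ from it, such that with probability at least $0.9$,
\[
\max_{n\le T}R_n(0)>B\qquad\text{or}\qquad R_T(u)\ge\frac{cDT}{B\ln^3T}-11\sqrt T .
\]
\end{theorem}

To compare with Theorem~\ref{thm:main}, set $B_0=B\ge\sqrt T$ and give prior $1/2$ to the constant model. The stationary regret is then $\tO(B)$. Treating each set of $k$ frequencies as a model gives regret $\tO(B+kT/B)$, which matches Theorem~\ref{thm:freq} for $B\le\sqrt{kT}$. Giving prior $1/(2M)$ to each of $M$ models matches Theorem~\ref{thm:many} for $B\le\sqrt{T\ln M}$. For $B=\tO(\sqrt T)$ and $D\asymp T^{1/4}$, Theorem~\ref{thm:curv} forces regret about $T^{3/4}$, whereas Theorem~\ref{thm:main} gives $\tO(T^{5/8})$.

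\paragraph{Likelihood ratios.}
Let $N_t=\sum_{j\le t}x_j^2$. Count the features and the policy's randomness as part of the history. If the signal is drawn from a prior, let $\bar s_t$ be the mean of $s_t$ given the history just before $y_t$. As rewards are binary, the law of the history is that of \eqref{eq:inst} with the predictable signal $\bar s_t$.

Let $\Pp$ and $\Pp'$ have predictable signals $s$ and $s'$. Since $|f_t|\le3/8$, the conditional $\chi^2$-divergence between the two laws of $y_t$ is at most $(s_t-s_t')^2x_t^2$. Let $\ell_t=d\Pp/d\Pp'$ after $t$ periods. It follows that, under $\Pp$,
\begin{equation}\label{eq:lr}
1/\ell_t\quad\text{and}\quad\ell_t\exp\Big(-\sum_{j\le t}(s_j-s_j')^2x_j^2\Big)\quad\text{are supermartingales,}
\end{equation}
and that $\mathrm{KL}(\Pp\|\Pp')\le\sum_t\E(s_t-s_t')^2$.

\begin{lemma}\label{lem:test}
Draw the features and the signal from a prior under which $\|s\|^2\ge E$ with probability at least $0.9$. Suppose that every policy that always keeps $N_T\le80B$ has $\sum_t\E\bar s_t^2\le\min\{1/50,E/10\}$. Then every policy with expected regret at most $B$ on the null instance has average dynamic regret at least $E/16$ under the prior.
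\end{lemma}
\begin{proof}
Truncate the policy so that it plays $0$ from the first period in which $N_t$ would exceed $80B$. On the null instance the regret is $N_T/8$, so truncation has probability at most $0.1$. By Pinsker's inequality for the truncated policy, it has probability at most $0.2$ under the prior.

Let $\mathbf 1_t$ indicate that no truncation occurs up to and including period $t$. This is known before $y_t$ is seen. The regret of the original policy is therefore at least
\[
\frac18\sum_t\E\big[\mathbf 1_t(x_t-s_t)^2\big]\ge\frac18\sum_t\E\big[\mathbf 1_t(s_t^2-\bar s_t^2)\big]\ge\frac{0.7E-0.1E}8 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
Choose disjoint sets $\Omega_1,\dots,\Omega_k$ of integers in $(0,T/2)$, each of size $n\ge T/(4k)$. Draw $\omega_j$ uniformly from $\Omega_j$, independently, and let
\[
s_t=b\sum_{j=1}^k\cos(2\pi\omega_jt/T),\qquad b^2=\frac1{400B}.
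\]
Then $|s_t|\le1/20$, and by orthogonality $\|s\|^2=kb^2T/2=:E$.

Take a policy with $N_T\le80B$, and let $\mathcal F$ be its full history. By Jensen's inequality and orthogonality,
\[
\sum_t\E\bar s_t^2\le\E\big\|\E[s\mid\mathcal F]\big\|^2\le\frac{b^2T}2\sum_j\E\sum_{\omega\in\Omega_j}\rho_j(\omega)^2,
\]
where $\rho_j$ is the posterior of $\omega_j$ given $\mathcal F$ and all the other frequencies. We have $\E\sum_\omega\rho_j(\omega)^2=\E\rho_j(\omega_j)$. Moreover, $n\rho_j(\omega_j)$ is the likelihood ratio of the true law to its mixture over $\omega_j$. The signals of these two laws differ by at most $2b$, so \eqref{eq:lr} gives $\E[n\rho_j(\omega_j)]\le\exp(320b^2B)\le e$.

Hence $\sum_t\E\bar s_t^2\le eE/n$. This is at most $2ek^2b^2\le1/50$, and at most $E/10$ for large $T$. Apply Lemma~\ref{lem:test}.
\end{proof}

The other two theorems use a \emph{random linear instance} with amplitude $A\le1/2$. Let $\beta,\phi_1,\dots,\phi_T$ be independent and uniform on $\{\pm1\}^D$, where $D\le T$. The features are the $\phi_t$, and
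\[
a=A/\sqrt{2\iota},\qquad s_t^0=a\ip{\phi_t}\beta/\sqrt D,\qquad s_t=s_t^0\,\mathbf 1\{|s_t^0|\le A\}.
\]

\begin{lemma}\label{lem:post}
For any policy and any $h$, with probability $1-O(T^{-7})$ we have $s=s^0$, $\|s\|^2\ge a^2T/2$, and
\[
\bar s_t^2\le CA^2(A^2N_{t-1}+\iota)/D\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Hoeffding's inequality gives $\Pp(s_t\ne s_t^0)\le2T^{-10}$. The variables $(s_t^0/a)^2$ are independent and nonnegative, with mean $1$ and second moment at most $3$. So their sum is below $T/2$ with probability at most $e^{-T/24}$.

Fix $t$. Let $\rho$ be the posterior of $\beta$ after $t-1$ periods, and let $\kappa=4A^2N_{t-1}+\iota$. Call $\beta'$ \emph{heavy} if $2^D\rho(\beta')>e^\kappa$. The quantity $2^D\rho(\beta)$ is a likelihood ratio between laws whose signals differ by at most $2A$. By \eqref{eq:lr}, the true $\beta$ is heavy with probability at most $T^{-10}$.

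By Markov's inequality, except with probability $3T^{-8}$, the heavy vectors have posterior mass at most $T^{-2}$, and so do the vectors for which $s_t\neq s_t^0$. Since $|s_t^0|\le a\sqrt T$, on this event
\[
\big|\bar s_t-a\ip{\phi_t}v/\sqrt D\big|\le2aT^{-3/2},\qquad\text{where }v=\sum_{\beta'\text{ not heavy}}\rho(\beta')\beta' .
\]
Jensen's inequality gives
\[
e^{\|v\|^2}\le1+\sum_{\beta'\text{ not heavy}}\rho(\beta')e^{\ip v{\beta'}}\le1+e^{\kappa+\|v\|^2/2},
\]
so $\|v\|^2\le2\kappa+2$. As $\phi_t$ is independent of $v$, we have $\ip{\phi_t}v^2\le2\iota\|v\|^2$ except with probability $2T^{-10}$. Combine these bounds and take a union bound over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Give the $M$ models independent uniform features. Draw $m^*$ uniformly, and use the random linear instance of model $m^*$. With $N=80B$ and a small constant $c_1$, take
\[
A^2=\min\big\{1/4,\ c_1\sqrt{(D+\ln M)\ln M}/N\big\}.
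\]
Consider a policy with $N_T\le N$. Let $\bar s_t^m$ be the posterior mean of the signal given $m^*=m$. Let $\ell_t^m$ be the likelihood ratio of that conditional law to the null law. Given $m^*$, the other models' features act as internal randomness of the policy. So \eqref{eq:lr}, Lemma~\ref{lem:post} and $|\bar s_t^m|\le A$ give, with probability $1-O(T^{-7})$ and for all $t$,
\[
\ln\ell_t^{m^*}\le\iota+A^2N\min\big\{1,\ C(A^2N+\iota)/D\big\}\le\tfrac12\ln M .
\]
The last step uses $\iota\le\frac14\ln M$, with the first term of the minimum if $D\le\ln M$ and the second otherwise.

By \eqref{eq:lr} again, $M^{-1}\sum_m\ell_t^m\ge e^{-\iota}$ for all $t$, except with probability $T^{-10}$. On these events the posterior $\rho_t$ of $m^*$ satisfies $\rho_t(m^*)\le e^\iota/\sqrt M\le T^{-10}$. Hence
\[
\E\sum_m\rho_t(m)^2=\E\rho_t(m^*)=O(T^{-7}).
\]

Now $\bar s_t=\sum_m\rho_{t-1}(m)\bar s_t^m$. Given the first $t-1$ periods, $\bar s_t^m$ is an odd function of the fresh features of model $m$ alone. These variables are thus independent, centered and bounded by $A$. It follows that $\E\bar s_t^2=O(A^2T^{-7})$.

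Lemma~\ref{lem:test} now applies with $E=A^2T/(4\iota)$, which is at least a positive constant. Instances with $s\ne s^0$ contribute $O(T^{-8})$ to the average regret. So some instance with $s=s^0$ has expected regret at least $E/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Use the random linear instance. With $r=a/4$, set
\begin{align*}
\text{(i)}\quad&h(x)=x^2/2+r|x|,&N&=1200B,&u_t&=s_t/2;\\
\text{(ii)}\quad&h(x)=r\big(\sqrt{r^2+x^2}-r\big),&N&=1200B/a,&u_t&=s_t/(2A).
\end{align*}
In each case choose $A$ so that $A^2N=c_2D/\iota$, for a small constant $c_2$. This gives $a^2\asymp D/(B\iota^2)$ in (i). In (ii) it gives $a\asymp D/(B\iota^2)$ and $a\le T^{-1/4}$. The rewards lie in the stated classes.

Work on the event of Lemma~\ref{lem:post}. Then $u$ is linear in the features and $|u_t|\le1/2$. Also $a\sum_t|s_t|\le a\sqrt T\|s\|\le\sqrt2\|s\|^2$. So the total reward of $u$ is at least $ca^2T$ in (i). In (ii), where $h(x)\le r|x|$, it is at least $ca^2T/A$. Both are at least $cDT/(B\iota^3)$.

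Let $\bar f_t(x)=\frac14(\bar s_tx-h(x))$. Since $D\ge C\iota^2$ and $c_2$ is small, we have $|\bar s_t|\le r/6$ whenever $N_{t-1}\le N$. In (i), this gives $\bar f_t(x)\le-x^2/8$. In (ii), the bound $h(x)\ge\frac13\min\{x^2,r|x|\}$ gives $\bar s_tx-h(x)/2\le r^2/24$ and $h(x)/2\ge rx^2/6$. Hence $\bar f_t(x)\le a^2-ax^2/96$. In both cases,
\[
\sum_{t\le n}\bar f_t(x_t)\le\sqrt T-12.5\,B\,N_n/N\qquad\text{whenever }N_{n-1}\le N .
\]

The sum of $y_t-\bar f_t(x_t)$ is a martingale for the observed history. The sum of $y_t-f_t(x_t)$ is a martingale when $\beta$ is also given. Each has variance at most $T$. By Kolmogorov's inequality, with probability at least $0.92$, both stay within $5\sqrt T$ of zero. Then $\sum_{t\le n}f_t(x_t)\le\sum_{t\le n}\bar f_t(x_t)+10\sqrt T$ for all $n$.

If $N_n>N$ for some $n$, the reward up to the first such $n$ is at most $11\sqrt T-12.5B<-B$. As $f_t(0)=0$, this means $R_n(0)>B$. Otherwise the total reward is at most $11\sqrt T$, which gives the bound on $R_T(u)$. Thus, with probability at least $0.9$ under the prior, $s=s^0$ and one of the two conclusions holds. The same is then true for some fixed instance.
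\end{proof}

\section{Concluding remarks}

For smooth, strongly concave rewards, the two parts of a model's complexity behave differently. The number of linear parameters and the change points can be adapted to at logarithmic cost, even when no model is correct. The choice among exponentially many models cannot, and Theorems~\ref{thm:main} and~\ref{thm:many} determine its price up to powers of $\ln T$.

Three questions remain open here. First, our benchmarks stay at distance $c_0$ from the boundary of $\mathcal X$, so that the linear corrections are feasible. We do not treat benchmarks on the boundary. Second, Theorem~\ref{thm:curv} concerns guarantees that hold with high probability at all times, as that of Theorem~\ref{thm:main} does. It does not decide whether curvature is needed for expected regret. Third, our lower bounds are one-dimensional, and we have not shown that the factor $d$ in the last term of Theorem~\ref{thm:main} is necessary.

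\end{document}
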